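# Statewise Poisson Tangent Limits and Iterated Logarithms for Sampled Bellman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controller of a discounted Markov decision process with $n$ states is offered $N$ random actions at every step and must use one of them. Dai and Zhang found the leading term of the resulting value gap when the optimal actions form separated smooth interior strata and all states share one critical exponent. This paper finds the leading term at each state, on that state's own scale, for every model with subanalytic data. Nothing is assumed about the optimal sets or the exponents. At each state $x$ the gap either vanishes identically or is asymptotic to
$$h^\star_x\,\rho_x^N\,N^{-e_x}\prod_{l=1}^{2n}(\log_l N)^{b_{xl}},$$
where $\log_l$ is the $l$-fold logarithm and the exponents are rational. The vector $h^\star$ is the unique positive fixed point of a tangent Bellman operator. When the optimal sets have zero sampling mass, $\rho_x=1$, the $e_x$ solve a max–min equation, and the operator is an expected minimum over the union of a Poisson process and a deterministic set. Logarithms of every depth occur for polynomial data.

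## 1. Introduction

Suppose that a controller cannot search its action space and instead receives a fresh pool of $N$ independent candidates at every step. Its value $V_N$ falls short of the unconstrained value $V^\star$. The question studied here is the size of the gap $V^\star(x)-V_N(x)$ at a given state $x$ as $N\to\infty$.

The model goes back to the stochastic action sets of Boutilier et al. [2] and the expected-max operator of Ghasemipour et al. [9]. The closest work, and the sharpest known to us, is that of Dai and Zhang [6]. Their main theorem [6, Theorem 5.3] states that $N^{1/\alpha}(V^\star-V_N)$ converges to the fixed point of a Poisson envelope operator. It needs two hypotheses:

- The optimal actions form separated smooth interior submanifolds with homogeneous normal deficiency.
- The resulting volume exponent $\alpha$ is the same at all states.

For unequal exponents, [6, Theorem 7.1] assumes unique optimal actions and identifies only the slowest scale. It gives the limit zero at every state whose gap decays faster. Boundary and crossing optima, multiple optima with unequal exponents, and the finer scales are left open [6, Remarks 3.3, 7.2, 7.3].

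Two difficulties arise at the finer scales. A near-optimal action may lead, with small probability, to a state with a much larger gap, so the rate at a state is not determined locally. Also, once each state has its own normalization, the rescaled transition weights are unbounded and the usual sup-norm contraction argument is unavailable.

Several tools come from earlier work. The marked Poisson limit and the tangent equation are ideas of [6]. Power-log laws for the sublevel volumes of one analytic function are classical [13]. Volumes cut out by monomial inequalities in one parameter were computed through linear programming by Dinh Dung; see [10]. We use the rectilinearization and integration theorems of [3, 4, 5]. Bolte, Gaubert and Vigeral [1] used o-minimality to obtain limits for dynamic programming operators, in the long-horizon regime. Order estimates for concave operators go back to Krasnosel'skii [11]. Unions of a fixed set and a Poisson process are familiar from the theory of union-infinitely-divisible random sets [12].

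**Contributions.**

(i) *Exact asymptotics at every state.* Theorem 5.2 treats all subanalytic models. It allows boundary, singular and positive-mass optimal sets, ties, unequal exponents, and transition probabilities that vanish at the optima. It gives the scale and the constant at each state.

(ii) *A relative contraction bound.* For arbitrary data, value iteration converges in statewise relative error at a rate depending only on $n$ and the discount factor (Proposition 2.1). The bound is sharp, and it replaces sup-norm contraction.

(iii) *Iterated logarithms.* An $n$-state polynomial model has a gap of order $(N\log_nN)^{-n}$ (Section 7.2).

(iv) *Data that are not subanalytic.* Subanalyticity and the geometric hypothesis of [6] are not nested. Under the latter, Proposition 6.1 extends both limit theorems quoted above to multiple optima with unequal exponents. Proposition 6.2 proves a precise form of the leak rule proposed heuristically in [6]. Remark 6.3 shows that statewise limits can fail under that hypothesis alone.

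**Organization and notation.** Section 2 proves the relative contraction bound. Sections 3 and 4 analyze one sampled minimum, and Section 5 proves the main theorem. Sections 6 and 7 contain the extensions and examples.

We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants, and $f\sim g$ if $f/g\to1$. Statements about sequences refer to large $N$. Positive constants $c,C$ may change between lines. Inequalities, products and quotients of vectors are componentwise.

## 2. Random-Candidate Bellman Model

### 2.1. The Gap Equation

The state space is $\mathsf X=\{1,\dots,n\}$ and the discount factor is $\beta\in(0,1)$. State $x$ has a compact action set $\mathsf U_x\subset\mathbb R^{d_x}$, a continuous reward $r_x$, continuous transition probabilities $p_{xy}$, and a sampling law $\mu_x$ with support $\mathsf U_x$. Put $P_{x,u}v=\sum_yp_{xy}(u)v(y)$. With $U_1,\dots,U_N$ independent of law $\mu_x$, the two values are the unique solutions of
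$$V^\star(x)=\max_{u}\{r_x(u)+\beta P_{x,u}V^\star\},\qquad V_N(x)=\mathbb E\max_{i\le N}\{r_x(U_i)+\beta P_{x,U_i}V_N\}.$$

The deficiency of an action is $\Delta_x(u)=V^\star(x)-r_x(u)-\beta P_{x,u}V^\star\ge0$. Subtracting the two equations shows that $w_N=V^\star-V_N$ is the fixed point of
$$(G_Nv)(x)=\mathbb E\min_{i\le N}\{\Delta_x(U_i)+\beta P_{x,U_i}v\}.\tag{2.1}$$
This operator is monotone and concave, $G_N0\ge0$, and $G_N(v+t\mathbf 1)=G_Nv+\beta t\mathbf 1$ for real $t$. Consequently $w_N\ge0$, and
$$G_N(av)\ge aG_Nv\quad(0\le a\le1),\qquad G_N(\lambda v)\le\lambda G_Nv\quad(\lambda\ge1).\tag{2.2}$$

### 2.2. Contraction in Relative Error

**Proposition 2.1 (Relative contraction).** *Let $\theta_k=\mathbb P\{\mathrm{Bin}(k,1-\beta)\ge n\}$. For all $N$ and $k$,*
$$\theta_kw_N\le G_N^k0\le w_N.\tag{2.3}$$
*In particular $w_N\asymp G_N^k0$ for each fixed $k\ge n$. If $0\le v\le\lambda w_N$ with $\lambda\ge1$, then*
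$$|G_N^kv-w_N|\le\lambda(1-\theta_k)w_N.\tag{2.4}$$

*Proof.* Drop the index $N$. The upper bound in (2.3) follows from monotonicity. For the lower bound, label the states so that $w_1\ge\dots\ge w_n\ge w_{n+1}:=0$, and set
$$d_i=w_i-w_{i+1},\qquad\theta_{k,i}=\mathbb P\{\mathrm{Bin}(k,1-\beta)\ge i\},\qquad g^k_j=\sum_{i\ge j}\theta_{k,i}d_i.$$
Then $g^0=0$ and $g^k\ge\theta_kw$. It therefore suffices to show $Gg^k\ge g^{k+1}$.

Fix $j$ and put $a=\theta_{k,j-1}$. In the sum $g^k_l-aw_l=\sum_{i\ge l}(\theta_{k,i}-a)d_i$, the terms with $i<j$ are nonnegative and the others are nonpositive. The sum is thus smallest at $l=j$, which means
$$g^k\ge aw+(g^k_j-aw_j)\mathbf 1.$$
Apply $G$ and use (2.2). Since $a\ge\theta_{k,i-1}$ for $i\ge j$,
$$(Gg^k)_j\ge(1-\beta)aw_j+\beta g^k_j\ge\sum_{i\ge j}\big[(1-\beta)\theta_{k,i-1}+\beta\theta_{k,i}\big]d_i=g^{k+1}_j.$$
This proves (2.3).

Concavity of $G^k$ gives $w\ge\lambda^{-1}G^k(\lambda w)+(1-\lambda^{-1})G^k0$. Hence
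$$\theta_kw\le G^kv\le G^k(\lambda w)\le w+(\lambda-1)(1-\theta_k)w,$$
and (2.4) follows. ∎

**Remark 2.2 (Sharpness).** Let the chain move from $x<n$ to $x+1$ with probability $\varepsilon$ and stay otherwise, whatever the action. Let only the absorbing state $n$ have nonzero deficiency. As $\varepsilon\to0$, the ratio $(G_N^k0)(1)/w_N(1)$ tends to $\sum_{t<k}\binom t{n-1}(1-\beta)^n\beta^{t-n+1}=\theta_k$.

## 3. Geometry of Near-Optimal Actions

### 3.1. Subanalytic Data and Monomial Charts

Throughout, "subanalytic" means globally subanalytic. The class contains the semialgebraic functions and the restrictions to compact boxes of functions analytic near those boxes. It is closed under arithmetic, composition, maxima and rational powers.

**Assumption 3.1 (Subanalytic data).** The sets $\mathsf U_x$ and the functions $r_x,p_{xy}$ are subanalytic, and each $\mu_x$ has a subanalytic density.

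The density may vanish or be unbounded. Finite action sets are covered by replacing each action with an interval on which the data are constant. Since $V^\star$ is a vector of constants, each $\Delta_x$ is subanalytic. The assumption can therefore be checked without solving the control problem.

Put $\log_0N=N$ and $\log_{l+1}N=\log\log_lN$. A *power-log scale* of *depth* at most $D$ is a product $\prod_{l=0}^D(\log_lN)^{b_l}$ with rational $b_l$. Its *exponent* is $-b_0$. A *scale* is $\rho^N$ times a power-log scale, where the *base* $\rho$ lies in $(0,1]$. The ratio of two distinct scales tends to $0$ or $\infty$, so scales are totally ordered.

We use two known results.

**(D) Definability.** If $g(t,u)$ is subanalytic and integrable in $u$ for every $t$, then $\int g(t,u)\,du$ is a polynomial in subanalytic functions of $t$ and their logarithms ([5]; [3, Theorem 1.3]). Such integrals, and all scales, are definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [7]. Definability is preserved by composition and by taking infima. A definable function of one real variable has a limit in $[-\infty,\infty]$ at $+\infty$.

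**(R) Rectilinearization** [4, Theorem 1.5, without parameters]. Given finitely many subanalytic functions on $\mathbb R^d$, there is a finite partition of $\mathbb R^d$, up to a null set, with the following property. Each piece is the image of a set $B\times(0,1)^k$ under an analytic isomorphism, where $B$ is open with compact closure in $(0,1]^{d-k}$. In these coordinates, each given function and the Jacobian is either identically zero or comparable in modulus to a monomial with rational exponents.

For the rest of Section 3, and in Section 4.2, fix a probability measure $\mu$ with subanalytic density and a finite family $(f_j)_{j\in J}$ of bounded nonnegative subanalytic functions.

**Lemma 3.2 (Charts).** *Up to a $\mu$-null set, the space splits into finitely many pieces of positive mass, called charts. Chart $\iota$ carries a map $\xi$ into $\mathbb R_+^k$, with $k=k_\iota\ge0$, under which $\mu$ has image density $\asymp e^{-\langle a_\iota,\xi\rangle}$. On the chart,*
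$$f_j\asymp e^{-\langle\gamma_{\iota j},\xi\rangle}\quad(j\in J_\iota),\qquad f_j=0\quad(j\notin J_\iota),$$
*for some $J_\iota\subset J$, $a_\iota\in\mathbb Q^k_{>0}$ and $\gamma_{\iota j}\in\mathbb Q^k_{\ge0}$. Moreover, for some $\delta>0$,*
$$\mu\{0<f_j\le t\}=O(t^\delta)\qquad(t\downarrow0).\tag{3.1}$$

*Proof.* Apply (R) to the $f_j$ and the density, and discard the pieces of zero mass. Monomials in the coordinates of $B$ are bounded above and below. Write the other coordinates as $e^{-\xi_i}$ and integrate over $B$. Finite mass forces $a_\iota>0$, and boundedness forces $\gamma_{\iota j}\ge0$. On a chart, $0<f_j\le t$ forces $\langle a_\iota,\xi\rangle\ge c\log(1/t)-C$, which gives (3.1). ∎

### 3.2. A Multiparameter Volume Law

Fix $a\in\mathbb Q^k_{>0}$ and a finite nonempty family of nonzero vectors $\gamma_j\in\mathbb Q^k_{\ge0}$. For a real vector $L=(L_j)$, define
$$P(L)=\{\xi\ge0:\langle\gamma_j,\xi\rangle\ge L_j\ \forall j\},\qquad\phi(L)=\min_{P(L)}\langle a,\xi\rangle,\qquad I(L)=\int_{P(L)}e^{-\langle a,\xi\rangle}d\xi.$$
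The function $I$ is continuous and nonincreasing, with maximum $I_0=I(0)$.

**Lemma 3.3 (Polyhedral volume law).**

*(a) For every $L$ there are a nonnegative rational vector $\pi$ and rational linear forms $\lambda_1,\dots,\lambda_k$, all taken from finite lists independent of $L$, such that $\phi(L)=\langle\pi,L\rangle$ and*
$$I(L)\asymp e^{-\langle\pi,L\rangle}\prod_{i=1}^k\big(1+|\lambda_i(L)|\big).$$
*The implied constants do not depend on $L$.*

*(b) There is $b>0$ such that $I(L-2b\mathbf 1)\ge\min\{2I(L),I_0\}$ for all $L$.*

*Proof.* (a) By duality, $\phi(L)=\langle\pi,L\rangle$ for a vertex $\pi$ of the fixed polytope $\{\pi\ge0:\sum_j\pi_j\gamma_j\le a\}$. Let $\xi^*$ be a minimizer in the definition of $\phi(L)$, and put $P_t=P(L)\cap\{\langle a,\xi\rangle\le\phi(L)+t\}$. Convexity gives $P_t\subset\xi^*+t(P_1-\xi^*)$ for $t\ge1$. Summing over integer $t$ yields
$$I(L)\asymp e^{-\phi(L)}\operatorname{vol}P_1.$$

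The polytope $P_1$ is defined by a fixed number $T$ of inequalities with fixed normals $\nu$. Let $\omega_\nu$ be the oscillation of $\langle\nu,\cdot\rangle$ on $P_1$. Since $P_1$ contains $\xi^*+\{\eta\ge0:\langle a,\eta\rangle\le1\}$, we have $\omega_\nu\ge c$. Each vertex of $P_1$ solves a nonsingular subsystem, so $\omega_\nu$ equals one of finitely many rational affine functions of $L$. Hence $\omega_\nu\asymp1+|\lambda(L)|$, where $\lambda$ is the linear part of that function.

For each inequality choose a point of $P_1$ with maximal slack. At the average of these $T$ points, the inequality with normal $\nu$ has slack at least $\omega_\nu/T$. As in the construction of an Auerbach basis, choose a set $\mathcal B$ of $k$ normals maximizing $|\det(\nu/\omega_\nu)_{\nu\in\mathcal B}|$. By Cramer's rule, every $\nu/\omega_\nu$ is a combination of the chosen ones with coefficients in $[-1,1]$.

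Put $Q=\{\eta:|\langle\nu,\eta\rangle|\le\omega_\nu\ \forall\nu\in\mathcal B\}$. Then $P_1$ contains a translate of $Q/(kT)$ and is contained in a translate of $Q$. Thus $\operatorname{vol}P_1\asymp\prod_{\nu\in\mathcal B}\omega_\nu$, which proves (a).

(b) Choose $\delta>0$ with $\delta\gamma_j\le a$ for all $j$, and $b$ with $2^{-k}e^{\delta b}\ge2$. Let $\ell=\max_jL_j$. If $\ell\le2b$, then $I(L-2b\mathbf 1)=I_0$. Otherwise put $t=1-b/\ell\in(\frac12,1)$. Then $tP(L)\subset P(L-b\mathbf 1)$, and $\langle a,\xi\rangle\ge\delta\ell$ on $P(L)$. Therefore
$$I(L-2b\mathbf 1)\ge t^k\int_{P(L)}e^{-t\langle a,\xi\rangle}d\xi\ge2^{-k}e^{\delta b}I(L)\ge2I(L).\qquad∎$$

**Lemma 3.4 (Inverting the volume law).** *Let $v_j$ be power-log scales of depth at most $D$, with exponents $e_j$. Put $L_j(\tau)=\log(v_j(N)/\tau)$, and let $\tau_N$ be the least solution of $I(L(\tau))=1/N$. Then $\tau_N$ is comparable to a power-log scale of depth at most $D+2$, with exponent*
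$$\max_{\xi\ge0,\ \langle a,\xi\rangle\le1}\ \min_j\{e_j+\langle\gamma_j,\xi\rangle\}.\tag{3.2}$$

*Proof.* The function $I(L(\tau))$ rises continuously from $0$ to $I_0$, so $\tau_N$ exists for all large real $N$. In the coordinates $e^{-\xi_i}$, the integral $I$ has a subanalytic integrand with parameters $e^{-L_j}$. By (D), $\tau_N$ is a definable function of $N$.

*Step 1: an implicit equation.* Pass to a sequence $N\to\infty$ along which the objects $\pi,\lambda_i$ of Lemma 3.3(a), chosen at $L(\tau_N)$, do not change. We have $\pi\ne0$, since otherwise $I(L(\tau_N))\ge c$. With $q=-1/\sum_j\pi_j$, the equation for $\tau_N$ gives
$$\tau_N\asymp m_0\prod_{i=1}^k\big(1+|\log(m_i\tau_N^{\alpha_i})|\big)^q,\tag{3.3}$$
where the $\alpha_i$ are rational and the $m_i$ are power-log scales of depth at most $D$.

*Step 2: solving it.* For a power-log scale $m\ne1$ whose first nonzero power is that of $\log_lN$, put $m^\flat=\log_{l+1}N$. Put $1^\flat=1$. In all cases $1+|\log m|\asymp m^\flat$.

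We show by induction on $k$ that a positive sequence satisfying (3.3), with $m_i$ of any depth, is comparable to a power-log scale. The case $k=0$ is trivial. For $k\ge1$, divide $\tau_N$ by $m_0$ and adjust the other $m_i$, so that $m_0=1$. Relabel so that $m_1^\flat$ is the largest of the $m_i^\flat$. Taking logarithms in (3.3) gives
$$|\log\tau_N|\le C+C\log\big(m_1^\flat+|\log\tau_N|\big),$$
and hence $|\log\tau_N|=O(1+\log m_1^\flat)$. It follows that $1+|\log(m_1\tau_N^{\alpha_1})|\asymp m_1^\flat$. The first factor of (3.3) can thus be absorbed into $m_0$, which completes the induction.

So $\tau_N\asymp m$ along our sequence, for some power-log scale $m$. The definable ratio $\tau_N/m$ has a limit, so $\tau_N\asymp m$ for all large $N$.

*Step 3: the depth.* Substituting in the original equation (3.3) gives the identity of scales
$$m=m_0\prod_i\big((m_im^{\alpha_i})^\flat\big)^q.$$
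Suppose $m$ involves some $\log_lN$ with $l>D$, and take the least such $l$. The first nonzero power in $m_im^{\alpha_i}$, if there is one, has index at most $D$ or equal to $l$. The only indices above $D$ on the right are therefore $D+1$ and $l+1$. Since $l$ must occur, $l=D+1$, and $m$ has depth at most $D+2$.

*Step 4: the exponent.* If $m$ has exponent $e$, then $L_j(\tau_N)=(e-e_j+o(1))\log N$. Lemma 3.3(a) and the homogeneity and continuity of $\phi$ give $\phi((e-e_j)_j)=1$. The function $t\mapsto\phi((t-e_j)_j)$ is convex and vanishes for $t\le\min_je_j$. So $e$ is the largest $t$ at which this function is at most $1$, and that number is (3.2). ∎

### 3.3. The Order of a Sampled Minimum

For positive weights $v=(v_j)_{j\in J}$ and independent $U_i$ of law $\mu$, put
$$Y_N(v)=\min_{i\le N}\sum_{j\in J}v_jf_j(U_i).$$
This is monotone and homogeneous in $v$. Replacing the weights by comparable ones therefore changes it by a bounded factor.

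**Proposition 3.5 (Scale of the minimum).** *Suppose that the common zero set of the $f_j$ is $\mu$-null. Let $v_j$ be power-log scales of depth at most $D$, with exponents $e_j$. There is a power-log scale $s$ of depth at most $D+2$ such that*
$$\mathbb EY_N(v)\asymp s,\qquad\mathbb EY_N(v)^2=O(s^2).$$
*Its exponent is*
$$\max_\iota\ \max_{\xi\ge0,\ \langle a_\iota,\xi\rangle\le1}\ \min_{j\in J_\iota}\{e_j+\langle\gamma_{\iota j},\xi\rangle\}.\tag{3.4}$$

*Proof.* *Step 1: a threshold on each chart.* Put $F=\sum_jv_jf_j$ and
$$M_\iota(\tau)=\int_{\mathbb R_+^k}\mathbf 1\{v_je^{-\langle\gamma_{\iota j},\xi\rangle}\le\tau\ \forall j\in J_\iota\}\,e^{-\langle a_\iota,\xi\rangle}d\xi.$$
Lemma 3.2 gives, uniformly in $\tau$ and $N$,
$$C^{-1}\sum_\iota M_\iota(\tau/C)\le\mu\{F\le\tau\}\le C\sum_\iota M_\iota(C\tau).\tag{3.5}$$

Each $J_\iota$ is nonempty by hypothesis. Let $\tau_N$ be given by Lemma 3.4 for the nonzero vectors $\gamma_{\iota j}$, with $\tau_N=0$ if there are none. An index with $\gamma_{\iota j}=0$ only imposes $\tau\ge v_j$. Let $t_\iota$ be the maximum of $\tau_N$ and these $v_j$. By its definition and Lemma 3.3(b),
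$$M_\iota(\tau)\le1/N\quad(\tau<t_\iota),\qquad M_\iota(e^{2bl}t_\iota)\ge\min\{2^l/N,\,c\}\quad(l=0,1,\dots).\tag{3.6}$$
Each $t_\iota$ is comparable to a power-log scale of depth at most $D+2$, whose exponent is the inner maximum in (3.4). Let $s$ be the smallest of these scales.

*Step 2: the moments.* By (3.5) and (3.6), $\mu\{F\le\varepsilon s\}\le C/N$ for a small fixed $\varepsilon>0$. Thus $\mathbb P\{Y_N>\varepsilon s\}\ge(1-C/N)^N\ge c$, and $\mathbb EY_N\ge cs$.

The chart attaining $s$ gives a constant $A>1$ with
$$\mathbb P\{Y_N>A^{l+1}s\}\le e^{-c2^l}+e^{-cN}\qquad(l\ge0).$$
Also $Y_N/s\le N^M$ for some $M$. Summing over the $O(\log N)$ relevant values of $l$ gives
$$\mathbb E(Y_N/s)^2\le A^2+\sum_{l\ge0}A^{2l+4}e^{-c2^l}+O(N^{2M+1}e^{-cN})=O(1).\qquad∎$$

## 4. Marked Poisson Limits with Saturation

### 4.1. The Limiting Envelope

On the scale set by the dynamics, some marks are sampled a bounded number of times and others an unbounded number of times. The latter are available with certainty in the limit.

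**Lemma 4.1 (Saturated envelope).** *Let $E$ be a closed subset of a Euclidean space. Let $\zeta_{N,1},\dots,\zeta_{N,N}$ be independent points of $E$ with law $\Lambda_N/N$. Suppose there are a closed set $K\subset E$ and a Radon measure $\Lambda$ on $E\setminus K$ such that*

- *$\Lambda_N(O)\to\infty$ for every relatively open $O$ that meets $K$;*
- *$\Lambda_N\to\Lambda$ vaguely on $E\setminus K$.*

*Let $\Pi$ be a Poisson process of intensity $\Lambda$. Let $\ell:E\to[0,\infty)$ be continuous with compact sublevel sets. If $\min_i\ell(\zeta_{N,i})$ has bounded second moments, then its mean converges to $\mathbb E\inf_{K\cup\Pi}\ell$.*

*Proof.* Put $B_t=\{\ell\le t\}$ and $\kappa=\inf_K\ell$. The minimum exceeds $t$ with probability $(1-\Lambda_N(B_t)/N)^N$. For $t>\kappa$ this tends to $0$. For $t<\kappa$, the set $B_t$ is compact in $E\setminus K$. Its boundary lies in $\{\ell=t\}$, which is $\Lambda$-null for all but countably many such $t$. Outside these exceptions the probability tends to $e^{-\Lambda(B_t)}$.

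In both cases the limit is $\mathbb P\{\inf_{K\cup\Pi}\ell>t\}$. Integrate in $t$, with $\min\{1,C/t^2\}$ as dominating function. ∎

### 4.2. Exact Asymptotics of a Sampled Minimum

**Proposition 4.2 (Power-log weights).** *In the setting of Proposition 3.5, the marks $(v_jf_j(U_i)/s)_{j\in J}\in[0,\infty)^J$ satisfy the two conditions of Lemma 4.1 for some $K$ and $\Lambda$. For every $h\in(0,\infty)^J$,*
$$\frac{\mathbb EY_N(hv)}{s}\longrightarrow\mathbb E\inf_{\zeta\in K\cup\Pi}\langle h,\zeta\rangle\in(0,\infty).$$

*Proof.* For a semialgebraic set $B$, the function $t\mapsto\mu\{(t_jf_j)_j\in B\}$ is definable by (D). Substituting $t_j=v_j/s$ shows that $\Lambda_N(B)$ is definable in $N$. It therefore has a limit in $[0,\infty]$.

Let $K$ be the set of points such that this limit is infinite for every open ball centered at the point. The set $K$ is closed, and the first condition holds.

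On each compact subset of the complement, the masses $\Lambda_N$ are bounded. A continuous function $\varphi$ with compact support in the complement is a uniform limit of step functions on cubes, all supported in one such compact set. Hence $\int\varphi\,d\Lambda_N$ converges, and the Riesz theorem provides $\Lambda$.

Apply Lemma 4.1 with $\ell(\zeta)=\langle h,\zeta\rangle$. Proposition 3.5 supplies the moment bound and the positivity of the limit. ∎

**Proposition 4.3 (Arbitrary weights and zero sets).** *Suppose only that the $f_j$ do not all vanish almost everywhere. Let $v_j$ be scales of depth at most $D$. There is a scale $s$ of depth at most $D+2$ such that $\mathbb EY_N(hv)/s$ has a limit in $(0,\infty)$ for every $h\in(0,\infty)^J$. The base of $s$ is $1$ exactly when the $f_j$ whose weights have base $1$ have a $\mu$-null common zero set.*

*Proof.* *Step 1: separating the bases.* Let $\rho_0>\dots>\rho_m$ be the bases that occur, and let $J^l$ be the set of indices with base $\rho_l$. Write
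$$\sum_jh_jv_jf_j=\sum_l\rho_l^NF_l,\qquad F_l=\sum_{j\in J^l}h_j\rho_l^{-N}v_jf_j.$$
Choose an integer $M$, independent of $h$, such that for large $N$ all coefficients $h_j\rho_l^{-N}v_j$ exceed $N^{-M}$ and $\sum_lF_l\le N^M$. Put
$$A_0=\mathbb R^d,\qquad A_{l+1}=A_l\cap\{f_j=0\ \forall j\in J^l\}.$$
Let $\Omega_l$ be the event that the pool meets $A_l$ but not $A_{l+1}$. These events are disjoint, and $Y_N=0$ outside their union.

*Step 2: one base.* Fix $l$ with $\mu(A_l\setminus A_{l+1})>0$; the other events are null. Put $q_l=1-\mu(A_{l+1})$, and let $\nu_l$ be $\mu$ conditioned on $A_{l+1}^c$. Then
$$\mathbb E[Y_N;\Omega_l]=q_l^N\,\mathbb E_{\nu_l}[Y_N;\ \text{the pool meets }A_l].$$
We compare $Y_N$ with $\widehat Y_N=\min_i(F_l+N^M\mathbf 1_{A_l^c})(U_i)$.

A candidate in $A_l$ costs at most $\rho_l^NN^M$. A candidate outside $A_l$ can be that cheap only if $0<f_j\le N^{2M}(\rho_l/\rho_{l-1})^N$ for some $j$. By (3.1), the probability that the pool contains such a candidate is exponentially small. So is the probability that the pool misses $A_l$.

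Outside these two events, both minima are attained in $A_l$, and $|\rho_l^{-N}Y_N-\widehat Y_N|=O(e^{-cN})$. On them, both $\widehat Y_N$ and $\rho_l^{-N}Y_N\mathbf 1\{\text{the pool meets }A_l\}$ are at most $2N^M$. Hence
$$\mathbb E[Y_N;\Omega_l]=(q_l\rho_l)^N\big(\mathbb E_{\nu_l}\widehat Y_N+O(e^{-cN})\big).$$

*Step 3: summation.* The functions $f_j$, $j\in J^l$, together with $\mathbf 1_{A_l^c}$, have common zero set $A_{l+1}$, which is $\nu_l$-null. By Proposition 4.2, $\mathbb E_{\nu_l}\widehat Y_N$ is asymptotic to a positive multiple of a power-log scale. That scale has depth at most $D+2$ and does not depend on $h$.

Sum over $l$, and let $s$ be the largest resulting scale. Its base is $1$ exactly when $\rho_0=q_0=1$. ∎

## 5. The Statewise Tangent Bellman Equation

### 5.1. From One Step to the Fixed Point

Let $\mathsf X_+$ be a set of states outside which $w_N=0$. Let $s=(s_x(N))_{x\in\mathsf X_+}$ be positive sequences. On the cone $\mathcal C=(0,\infty)^{\mathsf X_+}$, define
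$$(\Phi_Nh)(x)=\frac{G_N(sh)(x)}{s_x},$$
where $sh$ is extended by zero. The following result does not use Assumption 3.1.

**Proposition 5.1 (Transfer principle).** *Suppose that $(G_N^n0)(x)\asymp s_x$ on $\mathsf X_+$, and that $\Psi h=\lim_N\Phi_Nh$ exists for every $h\in\mathcal C$. Then $\Psi$ maps $\mathcal C$ into itself and has a unique fixed point $h^\star$ there. Moreover $w_N/s\to h^\star$, and $\Psi^kh\to h^\star$ for every $h\in\mathcal C$.*

*Proof.* By (2.3), the fixed points $h_N=w_N/s$ of $\Phi_N$ stay in a compact subset of $\mathcal C$. By monotonicity and (2.2), each $\Phi_N$ is nonexpansive for the metric $\max_x|\log(h_x/h'_x)|$. So $\Phi_Nh$ stays at bounded distance from $h_N$, and $\Psi h\in\mathcal C$. Nonexpansiveness also gives the continuity of $\Psi$ and, by induction, $\Phi_N^kh\to\Psi^kh$ for each $k$.

Fix $h$, and choose $\lambda\ge1$ with $h\le\lambda h_N$ for all large $N$. The iterates $G_N^k(sh)$ are at most $\lambda w_N$, so they vanish outside $\mathsf X_+$ and equal $s\,\Phi_N^kh$. Now (2.4) gives
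$$\limsup_N\|h_N-\Psi^kh\|_\infty\le C(1-\theta_k).$$
Since $\theta_k\to1$, the sequence $h_N$ has a single limit point $h^\star$, and $\Psi^kh\to h^\star$ for every $h$. By continuity, $h^\star$ is the unique fixed point. ∎

### 5.2. The Main Theorem

Let $\mathsf Z$ be the largest set of states such that
$$\mu_x\Big\{u:\Delta_x(u)=0,\ \sum_{y\in\mathsf Z}p_{xy}(u)=1\Big\}>0\qquad\text{for all }x\in\mathsf Z.$$
It exists because the property is preserved by unions. Put $\mathsf Y=\mathsf X\setminus\mathsf Z$. If all optimal action sets have zero mass, as in [6], then $\mathsf Y=\mathsf X$.

At each state $x$, take the charts of Lemma 3.2 for $\mu_x$ and the functions $f_0=\Delta_x$, $f_y=p_{xy}$. For $e\in[0,\infty]^n$, with the conventions $e_0=0$ and $\min\emptyset=\infty$, define
$$(\mathcal Ee)_x=\max_\iota\ \max_{\xi\ge0,\ \langle a_\iota,\xi\rangle\le1}\ \min_{j\in J_\iota}\{e_j+\langle\gamma_{\iota j},\xi\rangle\}.\tag{5.1}$$

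**Theorem 5.2 (Statewise tangent limit).** *Let Assumption 3.1 hold. The set $\mathsf X_+=\{x:V_N(x)<V^\star(x)\}$ does not depend on $N$, and the following hold.*

*(a) For each $x\in\mathsf X_+$ there are a unique scale*
$$s_x(N)=\rho_x^NN^{-e_x}\prod_{l=1}^{2n}(\log_lN)^{b_{xl}},\qquad0<\rho_x\le1,\quad e_x,b_{xl}\in\mathbb Q,$$
*and a unique constant $h^\star_x\in(0,\infty)$ such that*
$$V^\star(x)-V_N(x)\sim h^\star_x\,s_x(N).$$

*(b) With these scales, $\Psi=\lim_N\Phi_N$ exists on $\mathcal C$. The vector $h^\star$ is its unique fixed point, and $\Psi^kh\to h^\star$ for every $h\in\mathcal C$.*

*(c) The states of $\mathsf X_+$ with $\rho_x=1$ are exactly those of $\mathsf Y$. For $x\in\mathsf Y$, the marks*
$$\zeta_0=\frac{\Delta_x(U)}{s_x},\qquad\zeta_y=p_{xy}(U)\frac{s_y}{s_x}\quad(y\in\mathsf Y)$$
*have a saturated set $K_x$ and a Poisson limit $\Pi_x$ in the sense of Lemma 4.1, and*
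$$(\Psi h)(x)=\mathbb E\inf_{\zeta\in K_x\cup\Pi_x}\Big\{\zeta_0+\beta\sum_{y\in\mathsf Y}\zeta_yh_y\Big\}.\tag{5.2}$$

*(d) The vector equal to $e_x$ on $\mathsf Y$ and to $\infty$ on $\mathsf Z$ is $\mathcal E^n(\infty,\dots,\infty)$. It is the greatest fixed point of $\mathcal E$, and all its entries are positive.*

*Proof.* *Step 1: the scales.* We claim that each $(G_N^k0)(x)$ is either zero for all $N$, or positive for all $N$ and comparable to a scale of depth at most $2k$. This is trivial for $k=0$.

For the inductive step, apply Proposition 4.3 to $\Delta_x$, with weight $1$, and to the $p_{xy}$ for which $(G_N^k0)(y)\ne0$, with the scales of these quantities as weights. If all these functions vanish almost everywhere, the next iterate is zero at $x$ for all $N$. Otherwise it is positive for all $N$ and comparable to a scale of depth at most $2k+2$.

Take $k=n$. By (2.3), $\mathsf X_+$ does not depend on $N$, and $w_N(x)\asymp(G_N^n0)(x)\asymp s_x$ on $\mathsf X_+$ for scales $s_x$ of depth at most $2n$.

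*Step 2: the constants.* Apply Proposition 4.3 again, with weights $1$ and $s_y$, $y\in\mathsf X_+$. For each $x\in\mathsf X_+$ it gives a scale $s'_x$ such that $G_N(sh)(x)/s'_x$ has a positive finite limit for every $h\in\mathcal C$. Since $sh\asymp w_N$,
$$G_N(sh)(x)\asymp(G_Nw_N)(x)=w_N(x)\asymp s_x.$$
Thus $s'_x=s_x$, and $\Psi$ exists. Proposition 5.1 proves (a) and (b). Uniqueness in (a) holds because distinct scales are not comparable.

*Step 3: the Poisson form.* Let $\mathsf Z_k$ be the set of states at which $G_N^k0$ is zero or has base less than $1$. Then $\mathsf Z_0=\mathsf X$, and the last assertion of Proposition 4.3 gives
$$\mathsf Z_{k+1}=\Big\{x:\mu_x\Big(\Delta_x=0,\ \sum_{y\in\mathsf Z_k}p_{xy}=1\Big)>0\Big\}.$$
This recursion is monotone, so $\mathsf Z\subset\mathsf Z_k$ for all $k$. By (2.3), $\mathsf Z_n=\mathsf Z_{n+1}$, and hence $\mathsf Z_n=\mathsf Z$.

For $x\in\mathsf Y$, dropping the terms with $y\in\mathsf Z$ changes $G_N(sh)(x)$ by $O(e^{-cN})=o(s_x)$. The remaining functions have a null common zero set, because $x\notin\mathsf Z_{n+1}$. Proposition 4.2 now gives (5.2).

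*Step 4: the exponents.* Let $e^k$ be the vector of exponents of $G_N^k0$, set to $\infty$ on $\mathsf Z_k$. For $x\notin\mathsf Z_{k+1}$, drop the exponentially small terms as above. Then (3.4) gives $e^{k+1}_x=(\mathcal Ee^k)_x$. For $x\in\mathsf Z_{k+1}$, some chart has no finite term in (5.1), so both sides are infinite.

Thus $e^k=\mathcal E^k(\infty,\dots,\infty)$, and $e^n=e^{n+1}$ by (2.3). Monotonicity of $\mathcal E$ makes $e^n$ its greatest fixed point.

Finally, $\Delta_x$ has essential infimum zero, by continuity and full support. So on some chart either $\Delta_x=0$ or $\gamma_{\iota0}\ne0$. It follows that $\mathcal E$ preserves strict positivity, which completes (d). ∎

**Remark 5.3 (The layers).** The system (5.2) is triangular. Limit marks satisfy $\zeta_y=0$ when $s_y=o(s_x)$, and $\sum_{y:s_y=s_x}\zeta_y\le1$. Once the constants at larger scales are known, the states of the next scale therefore solve a $\beta$-contraction equation. The marks pointing to larger scales may be unbounded. They record the leaks that are lost when candidates are projected onto the optimal set.

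## 6. Heterogeneous Exponents without Subanalyticity

Under [6, Assumption 3.1], the optimal set of state $x$ is a union of separated strata $\mathcal M_{xj}$, with exponents $\alpha_{xj}$ and nonzero finite measures $\sigma_{xj}$. With $\pi_x$ the projection onto the optimal set, [6, Proposition 3.2 and (S.14)] give
$$t^{-\alpha_{xj}}\mu_x\{\Delta_x\le t,\ \pi_x\in B\}\longrightarrow\sigma_{xj}(B)\qquad(t\downarrow0)\tag{6.1}$$
for every $\sigma_{xj}$-continuity set $B\subset\mathcal M_{xj}$.

**Proposition 6.1 (The slowest scale with multiple optima).** *Assume [6, Assumption 3.1], and put $\alpha=\max_x\min_j\alpha_{xj}$. Suppose that $\sigma_{xj}$ has support $\mathcal M_{xj}$ whenever $\alpha_{xj}<\alpha$. Let $K_x$ be the product of $[0,\infty)$ with the union of those strata. Let $\Pi_x$ be Poisson with intensity $\alpha z^{\alpha-1}dz\sum_{j:\alpha_{xj}=\alpha}\sigma_{xj}(du)$. Then $N^{1/\alpha}w_N$ converges to the unique fixed point in $[0,\infty)^n$ of*
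$$(\Psi h)(x)=\mathbb E\inf_{(z,u)\in K_x\cup\Pi_x}\{z+\beta P_{x,u}h\}.$$

*Proof.* Use the marks $(N^{1/\alpha}\Delta_x(U),U)\in[0,\infty)\times\mathsf U_x$. On bounded ranges of the first coordinate, $U-\pi_x(U)\to0$ uniformly. By (6.1), the expected number of candidates with $z_1<N^{1/\alpha}\Delta_x\le z_2$ and projection in $B\subset\mathcal M_{xj}$ is
$$N^{1-\alpha_{xj}/\alpha}\big[(z_2^{\alpha_{xj}}-z_1^{\alpha_{xj}})\sigma_{xj}(B)+o(1)\big].$$
This verifies both conditions of Lemma 4.1. The second moment bound follows from [6, Lemma 4.4], since $\alpha\ge\min_j\alpha_{xj}$.

Hence $\Phi_Nh=N^{1/\alpha}G_N(N^{-1/\alpha}h)$ tends to $\Psi h$ for each $h\ge0$. Both operators are sup-norm $\beta$-contractions. As in [6], the fixed point $h^\star$ of $\Psi$ therefore satisfies
$$\|N^{1/\alpha}w_N-h^\star\|_\infty\le(1-\beta)^{-1}\|\Phi_Nh^\star-\Psi h^\star\|_\infty\to0.\qquad∎$$

The support condition is vacuous under a common exponent and automatic for isolated optima. So Proposition 6.1 contains [6, Theorems 5.3 and 7.1(i)].

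**Proposition 6.2 (Shortest-path rule for leaks).** *Suppose each state has a unique optimal action $u_x^\star$, and put $\varrho=|u-u_x^\star|$. Suppose that near $u_x^\star$,*
$$\mu_x\{\varrho\le t\}\asymp t^{m_x},\qquad\Delta_x\asymp\varrho^{\nu_x},\qquad p_{xy}\asymp\varrho^{\kappa_{xy}},$$
*where $m_x,\nu_x>0$ and $\kappa_{xy}\in[0,\infty]$, with $\kappa_{xy}=\infty$ meaning $p_{xy}=0$ there. Then $w_N(x)\asymp N^{-e_x}$, where*
$$e_x=\min_{l\ge0,\ x=x_0,x_1,\dots,x_l}\Big\{\sum_{i<l}\frac{\kappa_{x_ix_{i+1}}}{m_{x_i}}+\frac{\nu_{x_l}}{m_{x_l}}\Big\}.$$

*Proof.* For bounded $v\ge0$, the cost in (2.1) is uniformly comparable to $\varrho^{\nu_x}+\sum_y\varrho^{\kappa_{xy}}v(y)$, with terms of infinite order omitted. The nearest candidate minimizes this expression, and its distance has $\kappa$-th moment $\asymp N^{-\kappa/m_x}$. Thus
$$(G_Nv)(x)\asymp N^{-\nu_x/m_x}+\sum_yN^{-\kappa_{xy}/m_x}v(y).$$
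Iterate $n$ times from zero and apply (2.3). A minimizing path can be taken simple, so $n$ steps suffice. ∎

**Remark 6.3 (Statewise limits need regular transitions).** Sample uniformly on $[-1,1]$. Let state 1 be absorbing with $r_1=-|u|$. At state 2, let $r_2=-u^4$ and $p_{21}=|u|(2+\sin\log|u|)/4$. This model satisfies [6, Assumption 3.1], and $w_N(2)\asymp N^{-2}$ by Proposition 6.2.

Since $p_{21}$ increases in $|u|$, the winning candidate has modulus $D=\min_i|U_i|$ for large $N$. Hence
$$(1-\beta)w_N(2)=\mathbb ED^4+\beta\big(w_N(1)-w_N(2)\big)\mathbb Ep_{21}(D).$$
The beta integral gives $\mathbb ED^z\sim\Gamma(z+1)N^{-z}$ for $\operatorname{Re}z>0$. With $z=1$ and $z=1+\mathrm i$,
$$N^2w_N(2)=\frac{\beta}{4(1-\beta)^2}\Big(2+\operatorname{Im}\big[\Gamma(2+\mathrm i)N^{-\mathrm i}\big]\Big)+o(1),$$
which does not converge.

## 7. Examples

In both examples the rewards are nonpositive with maximum zero. So $V^\star=0$ and $\Delta_x=-r_x$.

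### 7.1. Example 1: A Tie between Branches of Different Exponents

Sample uniformly on $[0,1]$. State 1 is absorbing with $\Delta_1=u$. At state 2, take $\Delta_2=u(1-u)^2$ and $p_{21}=u$. All optima lie on the boundary.

Here $w_N(1)=1/((1-\beta)(N+1))$, so $h_1^\star=1/(1-\beta)$. At state 2 the cost in (2.1) with $v=w_N$ is at least $c\min\{u,1/N\}$, and $w_N(2)=O(1/N)$ by sup-norm contraction. Both scales are therefore $1/N$.

The flat optimum $u=1$ is saturated, while $u=0$ contributes a unit-rate Poisson process:
$$K_2=[0,\infty)\times\{(1,0)\},\qquad\Pi_2\subset[0,\infty)\times\{(0,1)\}.$$
With $Z$ a standard exponential variable, (5.2) reads $h_2=\mathbb E\min\{\beta h_1,Z+\beta h_2\}$. So $h_2^\star$ is the root in $(0,h_1^\star)$ of
$$(1-\beta)h_2^\star=1-e^{-\beta(h_1^\star-h_2^\star)}.$$
The branch $u=0$ affects the leading constant, although the least deficient candidate lies near $u=1$ with probability tending to one.

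### 7.2. Example 2: Logarithms of Every Depth

Sample uniformly on $[0,1]^2$. At state $k\in\{1,\dots,n\}$, let $\Delta_k=(u_1u_2)^k$. State 1 is absorbing. State $k\ge2$ moves to $k-1$ with probability $|u|^2/2$ and stays otherwise.

**Proposition 7.1 (Iterated logarithms).** *In this model,*
$$w_N(1)\sim\frac1{(1-\beta)N\log N},\qquad w_N(k)\sim\frac{k!}{1-\beta}\big((k-1)N\log_kN\big)^{-k}\quad(2\le k\le n).$$

*Proof.* *Step 1: reduction.* We use induction on $k$. The gap equation reads
$$(1-\beta)w_N(k)=\mathbb EY_N,\qquad Y_N=\min_i\{(U_{i1}U_{i2})^k+\delta|U_i|^2\},$$
where $\delta=0$ for $k=1$ and $\delta=\beta(w_N(k-1)-w_N(k))/2$ otherwise. For $k\ge2$, testing the candidate nearest the origin gives $w_N(k)=O(N^{-k}+w_N(k-1)/N)$. By induction this is $o(w_N(k-1))$, so $\delta\asymp(N\log_{k-1}N)^{1-k}$.

*Step 2: the limit law.* For $0<\sigma\le R^2\le1$,
$$\operatorname{area}\{u\in[0,R]^2:u_1u_2\le\sigma\}=\sigma\big(1+\log(R^2/\sigma)\big).\tag{7.1}$$
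For $k=1$, this shows that $(N\log N)Y_N$ converges in law to a standard exponential variable $Z$.

For $k\ge2$, put $t_N=((k-1)N\log_kN)^{-k}$ and $t=zt_N$, with $z>0$ fixed. For $0<\varepsilon<1$, the set $\{(u_1u_2)^k+\delta|u|^2\le t\}$ lies between two sets of the form (7.1), with
$$(\sigma,R^2)=\Big(\big((1-\varepsilon)t\big)^{1/k},\ \frac{\varepsilon t}{2\delta}\Big)\qquad\text{and}\qquad(\sigma,R^2)=\Big(t^{1/k},\ \frac t\delta\Big).$$
In both cases $R\to0$ and $R^2/\sigma\asymp(\log_{k-1}N/\log_kN)^{k-1}$. Hence $\log(R^2/\sigma)\sim(k-1)\log_kN$. Letting $\varepsilon\downarrow0$ shows that $N$ times the area tends to $z^{1/k}$. So $Y_N/t_N$ converges in law to $Z^k$.

*Step 3: the means.* Proposition 3.5 gives $\mathbb EY_N^2=O((\mathbb EY_N)^2)$. By the Paley–Zygmund inequality and tightness, the normalized minima have bounded means, and hence bounded second moments. Their means therefore converge to $\mathbb EZ^k=k!$. ∎

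Without the leak, the gap at state $k$ would have order $(N\log N)^{-k}$. The leak cuts off the long arms of the near-optimal region, and each link of the chain adds one logarithm.

## 8. Conclusion

For subanalytic data, every nonzero component of the value gap has an exact asymptotic equivalent. Its order is already determined by $n$ steps of value iteration, and its constant solves a tangent Bellman equation. This answers, within the subanalytic class, the questions of [6] on the value gap for boundary and singular optima, heterogeneous ties and layered rates.

Two questions are not settled here. The largest logarithmic depth for $n$ states is only shown to lie between $n$ and $2n$. The limiting selection law is also not determined in general, because competition inside a saturated set can depend on lower-order terms.
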